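# Clustered Linear Contextual Bandits with Knapsacks: Competing with Every Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits with knapsacks whose $K$ arms fall into $C$ unknown clusters. Deng, Mamakos and Song sample $N$ arms and prove a regret bound with a term of order $T^{1-\delta}$, $\delta<1/2$, and a term $\mathrm{OPT}(1-N/K)$. They ask whether this dependence on $K$ can be weakened. We give a polynomial-time algorithm that competes with the optimal policy on $n$ arms simultaneously for all sizes $n$ large enough to represent every cluster. Its loss is of order $\sqrt{CT}+\min\{n/\xi^2,\sqrt{nT}\}$, where $\xi\ge0$ is the unknown separation of the clusters. For proportional budgets, every fixed context distribution therefore admits regret $o(T)$ uniformly in $K$. Lower bounds, proved for each nondegenerate context distribution separately, show that the resulting rate is optimal up to logarithmic factors.

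## 1 Introduction

An advertiser with a fixed budget often has more audiences to choose from than opportunities to show an ad. The audiences fall into a few types, and each has a context that changes over time. Following more audiences raises the chance that one of them has a favorable context in a given period. Each additional audience also has a price, because its type must be learned from outcomes that use up time and budget.

Deng, Mamakos and Song [DMS23] formalized this as clustered linear contextual bandits with knapsacks. There are $K$ arms in $C$ clusters, contexts of dimension $m$, a horizon $T$ and a budget $B$. The smallest cluster holds a fraction $p_{\min}$ of the arms. For $\delta\in(0,1/2)$, their algorithm keeps $N=O(p_{\min}^{-1}(T^\delta+\log C))$ random arms. For separated clusters and $B>N^2$, their main theorem bounds the regret by

$$O\Big(\mathrm{OPT}\Big(1-\frac NK\Big)+\Big(1+\frac{N\,\mathrm{OPT}}{K(B-N^2)}\Big)Cp_{\min}^{-1}m^{3/2}T^{1-\delta}\sqrt{\log T}\Big).\tag{1}$$

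This is of order $\mathrm{OPT}$ as soon as $K\ge2N$. Fitting a separate model to each arm gives regret of order $\sqrt{KT}$, which is vacuous for $K\ge T$. This leads to the following question.

> *How many arms are worth learning, and can an algorithm find that number without first paying for them?*

We answer both parts. Let $\mathrm{OPT}_n$ be the benchmark for $n$ arms with the cluster proportions of the population, and let $\xi$ be the separation of the clusters. Theorem 5.1 gives one algorithm with

$$\mathrm{regret}(T)\le\min_{1/p_{\min}\le n\le K}\Big\{\mathrm{OPT}-\mathrm{OPT}_n+\tilde O\Big(\Big(1+\frac{\mathrm{OPT}_n}B\Big)m\Big(\sqrt{CT}+\min\Big\{\frac n{\xi^2},\sqrt{nT}\Big\}\Big)\Big)\Big\}.$$

The algorithm knows neither $\xi$, nor $\mathrm{OPT}$, nor the context distribution. The hidden logarithms do not involve $K$. The single choice $n=N$ already improves (1), and the minimum over $n$ gives the minimax rates of Theorem 6.1.

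The main difficulty is to learn the value of a large pool of arms without learning its arms. We let a small set of real arms compete against $k-1$ imaginary copies of itself, whose contexts are borrowed from unplayed arms. Only one proposal in $k$ concerns a real arm and can be executed. The executed proposals nevertheless form an exact run on a pool $k$ times larger. They earn that pool's reward rate, so measuring this rate costs almost nothing. The real pool is enlarged only when the measured gain pays for the enlargement.

### 1.1 Related Work

Bandits with knapsacks were introduced in [BKS18], and the linear contextual case in [AD16]. Later work treats regression oracles [HZW+23, SSF23], smaller budgets [CGLS23, GL25] and instance-dependent rates [BY26]. When these methods are applied to $K$ arms with unknown memberships, their worst-case bounds grow polynomially in $K$. Online clustering of bandits [GLZ14, LLDL25] groups users who arrive exogenously, so the pool size is not a decision there. We know of no earlier improvement of (1) that remains informative for $K\ge T$.

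Subsampling is classical for many-armed bandits [BCZ+97, WAM08, BHJK20]. Zhu and Nowak [ZN20] show that no algorithm adapts optimally to an unknown fraction of best arms. Their obstruction does not apply here, since a lower bound on $p_{\min}$ is given, as in [DMS23]. Our unknown is the value of seeing more contexts.

Several of our ingredients are borrowed:

- The base learner is the primal-dual method of [AD16], with restarts in the manner of [CGLS23].
- Discarding proposals that cannot be executed is the replay idea of [LCLW11].
- Moving up a hierarchy after a significant gain follows [Lep91, FKL19].
- Using the known number of types to stop exploring appears in [KZ23].

The new parts are the simulation of larger pools, the guarantee against all pool sizes, and the matching lower bounds.

### 1.2 Organization

Section 2 defines the problem and Section 3 collects tools. Section 4 treats a fixed pool. Section 5 contains the algorithm and the main theorem, Section 6 the lower bounds, and Section 7 a discussion. All proofs are in the appendix.

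## 2 Problem Definition and Notation

We write $[N]=\{1,\dots,N\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The map $\mathrm{clip}$ projects onto $[0,1]$. Vector inequalities are coordinatewise.

Arm $a\in[K]$ belongs to an unknown cluster $c(a)\in[C]$, and $\boldsymbol p=(p_1,\dots,p_C)$ lists the cluster proportions. In period $t\in[T]$ the algorithm sees contexts $x_t(a)\in[0,1]^m$. It then plays an arm or the no-op action, whose outcomes are zero. It observes a reward $r_t\in[0,1]$ and a consumption vector $v_t\in[0,1]^d$.

If the total use of some resource exceeds $B$, play ends and that period's reward is lost. We assume $1\le B\le T$ and put $b=B/T$.

**Assumption 2.1 (Linearity).** Cluster $c$ has parameters $\mu_c\in[0,1]^m$ and $W_c\in[0,1]^{m\times d}$. Given the past, the current contexts and the algorithm's randomization, playing $a$ has mean reward $\mu_{c(a)}^\top x_t(a)$ and mean consumption $W_{c(a)}^\top x_t(a)$.

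**Assumption 2.2 (i.i.d.).** The contexts are drawn from an unknown law $\mathcal D$, independently across arms and independently of the past.

**Definition 2.3 (Separation).** Let $f_{c,0}(x)=\mu_c^\top x$ and $f_{c,i}(x)=(W_c^\top x)_i$. With $\|\cdot\|_{\mathcal D}$ the $L^2(\mathcal D)$ norm, put

$$\mathrm{dist}(c,c')=\max_{0\le i\le d}\|f_{c,i}-f_{c',i}\|_{\mathcal D},\qquad \xi=\min_{c\ne c'}\mathrm{dist}(c,c'),\qquad g(n)=\min\{n/\xi^2,\sqrt{nT}\}.$$

We set $\xi=1$ if $C=1$, and we allow $\xi=0$. The condition $\|\mu_c-\mu_{c'}\|_2\ge\xi_1$ of [DMS23] gives $\xi^2\ge\xi_1^2\lambda_{\min}(\mathbb E[xx^\top])$.

The algorithm is given $T$, $B$, $C$, a confidence level $\zeta\in(0,1)$ and a number $p_0\in[1/K,p_{\min}]$. Let $L=\kappa_0\log(2mdT/\zeta)$. Here and below, the $\kappa_i\ge1$ are absolute constants.

"With high probability" means with failure probability at most $(2dT)^{O(1)}e^{-L}$. We intersect $T^{O(1)}$ such events, so a large enough $\kappa_0$ makes the total failure probability at most $\zeta$.

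### 2.1 Benchmark

**Definition 2.4 (Regret).** A static policy maps the $K$ contexts to a distribution over actions. $\mathrm{OPT}$ is $T$ times the largest expected per-period reward of a static policy whose expected per-period consumption is at most $b\mathbf 1$. With $\mathrm{REW}$ the reward collected, $\mathrm{regret}(T)=\mathrm{OPT}-\mathrm{REW}$.

The *composition* $\nu(\mathcal S)\in\mathbb N^C$ of a set of arms counts its members in each cluster. We extend the benchmark to fractional compositions.

**Definition 2.5 (Value of a pool).** For $\nu\in[0,\infty)^C$ and $\lambda\in[0,\infty)^d$, with $0^0=1$, let

$$H(\nu,\lambda)=\int_0^1\Big(1-\prod_c\Pr_{x\sim\mathcal D}\big[(\mu_c-W_c\lambda)^\top x\le z\big]^{\nu_c}\Big)dz,\qquad V(\nu)=\inf_{\lambda\ge0}\{b\|\lambda\|_1+H(\nu,\lambda)\}.$$

For real $n\ge0$, put $\phi(n)=V(n\boldsymbol p)$ and $\mathrm{OPT}_n=T\phi(n)$.

**Lemma 2.6.**

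a) For integer $\nu$, $V(\nu)$ is the optimal static per-period reward of a set of arms with composition $\nu$. The infimum is attained at some $\lambda^*$ with $\|\lambda^*\|_1\le V(\nu)/b$.

b) $V$ is nondecreasing and concave, and $V(0)=0$.

Hence $\mathrm{OPT}_K=\mathrm{OPT}$ and $\mathrm{OPT}_n\ge(n/K)\mathrm{OPT}$ for $n\le K$. By Jensen's inequality, $\mathrm{OPT}_n$ is also at least the expected benchmark of $n$ uniformly sampled arms.

## 3 Preliminaries

### 3.1 Confidence Ellipsoid

**Lemma 3.1** ([AYPS11, Theorem 2 and Lemma 11], specialized). Let $x_1,x_2,\ldots\in[0,1]^m$ be chosen adaptively. Let $y_t\in[0,1]$ have conditional mean $\vartheta^\top x_t$, where $\vartheta\in[0,1]^m$. Put

$$M_t=I+\sum_{i<t}x_ix_i^\top,\qquad\hat\vartheta_t=M_t^{-1}\sum_{i<t}x_iy_i,\qquad\beta=2\sqrt{mL}.$$

With probability at least $1-e^{-L}$, $\|\hat\vartheta_t-\vartheta\|_{M_t}\le\beta$ for all $t\le T+1$. Moreover, $\sum_{t\le T}\min\{1,\|x_t\|^2_{M_t^{-1}}\}\le2mL$ always holds.

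### 3.2 Online Learning

**Lemma 3.2** (Hedge; see [CBL06, Theorem 2.2]). Run exponential weights on the points $0,e_1,\dots,e_d$, tuned for $\tau$ periods. For any adaptive sequence $z_t\in[-1,1]^d$, its outputs $\theta_t\ge0$ satisfy, for every $t'\le\tau$,

$$\sum_{t\le t'}\theta_t^\top z_t\ge\max\Big\{0,\max_i\sum_{t\le t'}z_{t,i}\Big\}-2\sqrt{\tau L}.$$

### 3.3 Clustering

Let $\underline n=\min\{K,\lceil27L/p_0\rceil\}$, so that $C\le\underline n$. We assume $\underline n\le T$ and $m\le\sqrt T$. Otherwise the algorithm idles and the main theorem is trivial (Appendix E).

A *paced play* consists of $\lceil1/b\rceil-1$ no-ops followed by one play. It lasts at most $2/b$ periods and consumes at most $b$ per period on average.

To *test* a set $\mathcal S$ with $s$ samples, make $s$ fresh paced plays of each of its arms on a fixed schedule. Let $\hat f_{a,i}$ be the clipped ridge estimate of outcome $i$ of arm $a$. Let $\|\cdot\|_a$ be the empirical $L^2$ norm on the contexts at which $a$ was played. For $a<a'$, put

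$$\widehat{\mathrm{dist}}(a,a')=\max_i\|\hat f_{a,i}-\hat f_{a',i}\|_a.$$

**Lemma 3.3.** Let $s\le T$ and $|\mathcal S|\le16T$. With high probability, all pairs satisfy

$$|\widehat{\mathrm{dist}}(a,a')-\mathrm{dist}(c(a),c(a'))|\le\omega_s:=\kappa_1\sqrt{mL/s}.$$

We use two procedures.

- **Pilot.** Draw $\underline n$ distinct arms uniformly at random. For $s=1,2,4,\dots$ with $s\le m\sqrt{T/\underline n}$, test them with $s$ samples and join the pairs with $\widehat{\mathrm{dist}}\le3\omega_s$. Return the first $s$ for which this graph has $C$ components. If there is none, return $s=\infty$.
- **Group$(\mathcal S)$.** Let $s$ be the pilot's output. If $s|\mathcal S|\le m\sqrt{|\mathcal S|T}$, test $\mathcal S$ with $s$ samples, join the pairs with $\widehat{\mathrm{dist}}\le\omega_s$, and return the components. Otherwise return the singletons.

After the pilot, the algorithm knows the cost function

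$$\Gamma(n)=\min\{sn,\,m\sqrt{nT}\},\qquad\text{which satisfies}\quad\sqrt k\,\Gamma(n)\le\Gamma(kn)\le k\,\Gamma(n)\quad(k\ge1).\tag{2}$$

**Lemma 3.4.** Let $|\mathcal S|\le16T$. The pilot makes at most $2\Gamma(\underline n)$ plays, and Group$(\mathcal S)$ makes at most $\Gamma(|\mathcal S|)$. With high probability:

a) $\Gamma(n)=O(mL\,g(n))$ for all $n\ge\underline n$.

b) Each returned group lies within one cluster, and the number $G$ of groups satisfies $m\sqrt{GT}\le\max\{\Gamma(|\mathcal S|),m\sqrt{CT}\}$.

## 4 Optimism in the Face of Uncertainty

The *base learner* receives a set of arms divided into $G$ groups, a quota of $\tau\le T$ periods, and the budget $b\tau$. It keeps one ridge regression for each group and outcome. For an arm with context $x$ whose group has design matrix $M$, it forms

$$\tilde r_t(a)=\mathrm{clip}\big(\hat\mu^\top x+\beta\|x\|_{M^{-1}}\big),\qquad\tilde v_{t,i}(a)=\mathrm{clip}\big((\hat W^\top x)_i-\beta\|x\|_{M^{-1}}\big).$$

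Both estimates are zero for the no-op. Put $\rho=6mL\sqrt{G\tau}$.

The learner works in phases with $Z=1,2,4,\dots$. Each phase restarts Hedge but keeps the regressions. In each period the learner picks an action $a_t$ maximizing $\tilde r_t(a)-Z\theta_t^\top\tilde v_t(a)$, and passes $\tilde v_t(a_t)-b\mathbf 1$ to Hedge. A phase ends once some coordinate of the sum of these vectors over the phase exceeds $4\rho$. Once some resource has less than one unit of its budget $b\tau$ left, the learner plays only the no-op.

**Lemma 4.1.** The base learner never exceeds its budget. Suppose each group lies within one cluster and the arms have composition $\nu$. Then, with high probability, its total reward satisfies

$$|\mathrm{REW}-\tau V(\nu)|\le\kappa_2\Big(1+\frac{V(\nu)}b\Big)mL^2\sqrt{G\tau}.$$

The bound is two-sided, so the learner's average reward also estimates $V(\nu)$.

## 5 Algorithm

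**Levels.** After the pilot, draw a fresh uniformly random ordered list of $\bar K=\min\{K,16T\}$ distinct arms. Let $n_0$ be the least integer with $n_0\ge\underline n$ and $\Gamma(n_0)\ge m\sqrt{CT}$. Put

$$n_j=4^jn_0,\qquad R_j=25\kappa_2L^2\,\Gamma(n_j).$$

Let $J$ be the largest integer with $2n_J\le\bar K$, so that $\bar K<8n_J$. If $J\ge2$, cut the following sets from the list by position.

- Disjoint *blocks* $\mathcal A_1,\dots,\mathcal A_J$ with $|\mathcal A_j|=n_j$. Block $j$ is arranged in $4^j$ rows of $n_0$ arms. Its first row is the *panel* $\mathcal P_j$.
- Nested *pools* $\mathcal S_1\subset\dots\subset\mathcal S_{J-1}$ with $|\mathcal S_j|=2n_j$, disjoint from all blocks.

These sets use at most $\frac43n_J+\frac12n_J\le\bar K$ arms. The last pool $\mathcal S_J$ is the whole list.

**Scouts.** Scout $j$ is a base learner on the virtual arms $(i,a)\in[4^j]\times\mathcal P_j$. The virtual arm $(i,a)$ has the cluster and the group of $a$.

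In each period, draw $I_j$ uniformly from $[4^j]$ and swap rows $1$ and $I_j$ in the array of contexts of $\mathcal A_j$. Show the resulting array, but not $I_j$, to the scout. The scout *hits* if it proposes a virtual arm in row $I_j$. A proposed no-op counts as lying in row $1$.

If a proposal $(i,a)$ hits, then $(i,a)$ carries the true context of $a$. The proposal can therefore be executed by playing $a$.

**Algorithm 1.**

1. Run the pilot and form the levels. If $J\le1$, group the whole list, run the base learner on it for all remaining periods, and stop.
2. Group $\mathcal P_1,\dots,\mathcal P_J$ and $\mathcal S_1$. Set $\ell=1$.
3. Split the remaining periods into epochs of lengths $1,2,4,\dots$, as many as fit. Append any leftover periods to the last epoch.
4. In each epoch, of length $\tau$, put $\epsilon_j=R_j/(b\tau)$ and do the following.
   - (i) Group $\mathcal S_\ell$ if this has not been done. Let $\tau'$ be the number of periods left in the epoch.
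   - (ii) If $\ell<J$, start a fresh scout $j$ for each $j\in\{\ell,\dots,J\}$ with $\tau'\ge12L\,4^j$. Its quota is $\tau_j=\lfloor\tau'/(3\cdot4^j)\rfloor$.
   - (iii) Start a fresh base learner on $\mathcal S_\ell$, the *worker*, with quota $\tau'-\sum_j\tau_j$.
   - (iv) In each period, execute the proposal of the lowest-indexed scout that has quota left and hits. If there is none, serve the worker, or play the no-op if its quota is used up. Only the learner that is served updates its state.
   - (v) If $\ell<J$, put $\hat U_j=b+(\text{reward of scout }j)/\tau_j$ for $j\ge\ell$, with $\hat U_j=b$ for scouts not started. Replace $\ell$ by the largest $j>\ell$, if any, such that
   $$\hat U_{j-1}\le(1-3\epsilon_j)\hat U_j.\tag{3}$$

Step (i) always fits in its epoch. Test (3) can pass only if $\epsilon_j<1/3$, and epoch lengths do not decrease. Grouping a new pool therefore takes at most $16\Gamma(n_\ell)/b\le R_\ell/b\le\tau/3$ periods.

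Every component consumes at most $b$ per period allotted to it, so the budget is never exceeded. The algorithm reads the contexts of at most $17T$ arms and uses $\mathrm{poly}(T,m,d)$ arithmetic operations.

**Theorem 5.1 (Main result).** Under Assumptions 2.1 and 2.2, with probability at least $1-\zeta$, Algorithm 1 satisfies, simultaneously for all real $n\in[1/p_0,K]$,

$$\mathrm{regret}(T)\le\mathrm{OPT}-\mathrm{OPT}_n+\Big(1+\frac{\mathrm{OPT}_n}B\Big)R(n),$$

where

$$R(n)=O\Big(mL^5\Big(\sqrt{CT}+\min\Big\{\frac n{\xi^2},\sqrt{nT}\Big\}\Big)\Big).$$

We first put this in the form of (1).

**Corollary 5.2.** On the same event, for every $N\in[1/p_0,K]$,

$$\mathrm{regret}(T)\le\mathrm{OPT}\Big(1-\frac NK\Big)+\Big(1+\frac{N\,\mathrm{OPT}}{KB}\Big)R(N).$$

For fixed $\xi>0$ and the value of $N$ in (1), $R(N)=\tilde O(m\sqrt{CT}+mp_{\min}^{-1}T^\delta)$. This replaces $Cp_{\min}^{-1}m^{3/2}T^{1-\delta}$, and the condition $B>N^2$ is no longer needed.

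The larger gain comes from keeping $\mathrm{OPT}-\mathrm{OPT}_n$. For independent $x_1,x_2,\ldots\sim\mathcal D$, let $h_k(u)=\mathbb E\max_{i\le k}u^\top x_i$ and $h_\infty(u)=\operatorname{ess\,sup}u^\top x$. For $K\le\infty$, define

$$\Delta_K(k)=\max_{\|u\|_1\le1}\big(h_K(u)-h_k(u)\big),\qquad\Psi_K=\min_{k\in\{1,2,\dots\}}\{g(k)+T\Delta_K(k)\}.$$

The function $h_k$ is the support function of the expected convex hull of $k$ contexts (see [FV14]). For $k\le K$, $\Delta_K(k)$ is thus the $\ell_\infty$ Hausdorff distance between two expected hulls.

**Corollary 5.3.** On the same event, for every integer $k\ge1$,

$$\mathrm{regret}(T)\le O\Big(\Big(1+\frac{\mathrm{OPT}}B\Big)m\Big[L^5\Big(\sqrt{CT}+\frac{g(k)}{p_0}\Big)+CT\Delta_K(k)\Big]\Big).$$

Moreover, $\Delta_K(k)\le\Delta_\infty(k)$, and $\Delta_\infty(k)\to0$ as $k\to\infty$.

Fix $\mathcal D,C,d,p_0$, let $B=\Omega(T)$, and take $\zeta=1/T$ and $k=\lceil\sqrt T\rceil$. The regret is then $o(T)$ uniformly in $K$ and $\xi$.

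## 6 Lower Bounds

In this section $C=2$, $d=1$, $T\ge4$, $B=T/4$, $K\ge3$ and $p_{\min}\ge1/3$. The first coordinate of the context is identically $1$.

Let $\mathfrak R(\mathcal D,K,\xi)$ be the minimax expected regret over instances with separation at least $\xi$, where the algorithm may know $\mathcal D$, $K$ and $\xi$. We evaluate $g$ and $\Psi_K$ at this $\xi$. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide powers of $\log T$ and factors depending only on $m$ and, in part b), on $\sigma$.

**Theorem 6.1.** Algorithm 1 attains each of the following rates.

a) For every $\mathcal D$ and every $K$,
$$\mathfrak R(\mathcal D,K,1/4)=\tilde\Theta(\sqrt T+\Psi_K).$$

b) Let $m\ge2$ and $\sigma^2=\min\{\mathrm{Var}(u^\top x):u_1=0,\|u\|_1=1\}$. For every $\mathcal D$ with $\sigma>0$ and every $\xi\in[0,\sigma/16]$,
$$\sup_K\mathfrak R(\mathcal D,K,\xi)=\tilde\Theta(\sqrt T+\Psi_\infty).$$

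c) For $m=2$, every $K$ and every $\xi\in[0,1/32]$,
$$\sup_{\mathcal D}\mathfrak R(\mathcal D,K,\xi)=\tilde\Theta\big(\min\{T,\sqrt T+g(K)\}\big).$$
Moreover, for each $3\le n\le\min\{K,T\}$, every algorithm has an instance on which $\mathrm{OPT}_n-\mathbb E[\mathrm{REW}]=\tilde\Omega(\sqrt T+g(n))$.

This answers the question of [DMS23]. Dependence on $K$ is unavoidable when the context distribution may vary with $K$, and avoidable for every fixed distribution.

**Corollary 6.2.** Let $\mathcal D$ be uniform on $\{1\}\times[0,1]^{m-1}$, with $m\ge2$ and $\xi\le\sigma/16$. Then

$$\sup_K\mathfrak R(\mathcal D,K,\xi)=\tilde\Theta\big(\min\{T^{m/(m+1)},\ \xi^{-2/m}T^{(m-1)/m}\}\big).$$

For example, one uniform covariate and constant separation give regret $\tilde O(\sqrt T)$ for any number of arms.

## 7 Discussion

An algorithm can find the right number of arms at only a polylogarithmic cost. That number is governed by how quickly the expected convex hull of the contexts stops growing.

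The result has some limits. Like [DMS23], we use $C$ and a lower bound on $p_{\min}$. Unlike their algorithm, ours reads the contexts of arms that it does not play, which the model permits. We do not claim that the dependence on $m$, $C$, $p_0$ or $\mathrm{OPT}/B$ is optimal. Finally, Theorem 6.1 does not give the rate for a prescribed $\mathcal D$ when $K$ is finite and $\xi$ is small at the same time.

## References

- [AD16] S. Agrawal, N. Devanur. Linear contextual bandits with knapsacks. NeurIPS, 2016.
- [AG19] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multisecretary problem. Stochastic Systems, 2019.
- [AYPS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- [BCZ+97] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. Annals of Statistics, 1997.
- [BHJK20] M. Bayati, N. Hamidi, R. Johari, K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. NeurIPS, 2020.
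- [BKS18] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. JACM, 2018.
- [BY26] A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
- [CBL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [CGLS23] E. Chzhen, C. Giraud, Z. Li, G. Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. NeurIPS, 2023.
- [DMS23] Y. Deng, M. Mamakos, Z. Song. Clustered linear contextual bandits with knapsacks. arXiv:2308.10722, 2023.
- [FKL19] D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- [FV14] D. Fresen, R. Vitale. Concentration of random polytopes around the expected convex hull. Electronic Communications in Probability, 2014.
- [GL25] H. Guo, X. Liu. On stochastic contextual bandits with knapsacks in small budget regime. ICLR, 2025.
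- [GLZ14] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [HZW+23] Y. Han, J. Zeng, Y. Wang, Y. Xiang, J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. AISTATS, 2023.
- [KZ23] A. Kalvit, A. Zeevi. Complexity analysis of a countable-armed bandit problem. ALT, 2023.
- [LCLW11] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.
- [Lep91] O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.
- [LLDL25] Z. Li, M. Liu, X. Dai, J. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. ICLR, 2025.
- [SSF23] A. Slivkins, K. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. COLT, 2023.
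- [WAM08] Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. NeurIPS, 2008.
- [ZN20] Y. Zhu, R. Nowak. On regret with multiple best arms. NeurIPS, 2020.

# Appendix

Appendix A records two elementary facts. Appendices B to F prove the results of Sections 2 to 6, in order.

## A Preliminary

Call a set $\mathcal S$ *balanced* if $\frac23|\mathcal S|\boldsymbol p\le\nu(\mathcal S)\le\frac43|\mathcal S|\boldsymbol p$.

**Fact A.1.** A uniformly random set of a given size at least $\underline n$ is balanced with high probability.

*Proof.* The full set of arms is balanced. For a smaller set, each cluster count has mean at least $27L$. The Chernoff bound holds for sampling without replacement [Hoe63, Theorem 4], and gives failure probability at most $2Ce^{-L}$. ∎

**Fact A.2.** Let $y,R\ge0$ and $y\ge\tau V-(1+V/b)R$. Then the same inequality holds with any $V'\in[0,V]$ in place of $V$.

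*Proof.* If $R\le b\tau$, the right side is nondecreasing in $V$. Otherwise it is nonpositive at every $V'\ge0$. ∎

## B Proofs for Section 2

**Proof of Lemma 2.6.** a) For a set of arms with composition $\nu$, let

$$X(\lambda)=\max\Big\{0,\max_a(\mu_{c(a)}-W_{c(a)}\lambda)^\top x(a)\Big\}\in[0,1].$$

By independence, $\mathbb E X(\lambda)=H(\nu,\lambda)$. This is the largest expected value of reward minus $\lambda^\top$consumption over static policies.

The attainable reward-consumption vectors form a convex set, and the no-op is strictly feasible. Lagrangian duality therefore gives the value $V(\nu)$, with the dual optimum attained. Since $H\ge0$, we have $b\|\lambda^*\|_1\le V(\nu)$.

b) For numbers $F_c\in[0,1]$, the map $\nu\mapsto\prod_cF_c^{\nu_c}$ is nonincreasing and convex. For positive $F_c$ it is the exponential of a linear function, and the general case is a pointwise limit. Hence $H(\cdot,\lambda)$ is nondecreasing and concave. Taking the infimum over $\lambda$ preserves both properties. Finally, $H(0,\lambda)=0$. ∎

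## C Proofs for Section 3

### C.1 Proof of Lemma 3.3

Let $\mathcal H$ consist of all differences of two functions $\mathrm{clip}(\vartheta^\top x)$ with $\|\vartheta\|_\infty\le1+\beta$. The schedule is fixed, so the contexts defining $\|\cdot\|_a$ are i.i.d. from $\mathcal D$.

Fix $h\in\mathcal H$. The variable $h^2\in[0,1]$ has variance at most $\|h\|_{\mathcal D}^2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,

$$\big|\|h\|_a^2-\|h\|_{\mathcal D}^2\big|\le\|h\|_{\mathcal D}\sqrt{2z/s}+z/s.$$

This implies $|\|h\|_a-\|h\|_{\mathcal D}|\le3\sqrt{z/s}$. To see this, divide by $\|h\|_a+\|h\|_{\mathcal D}$ when $\|h\|_{\mathcal D}\ge\sqrt{z/s}$. Otherwise both norms are at most $2\sqrt{z/s}$.

Rounding coefficients gives a $1/T$-net of $\mathcal H$ in the supremum norm with $e^{O(mL)}$ elements. Take $z=O(mL)$ and apply a union bound. With high probability, the two norms differ by at most some $\omega=O(\sqrt{mL/s})$ for all $h\in\mathcal H$ and all $a\in\mathcal S$.

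By Lemma 3.1, with high probability every estimated coefficient vector has supremum norm at most $1+\beta$, and $\|\hat f_{a,i}-f_{c(a),i}\|_a\le\beta/\sqrt s$. Clipping can only reduce this error, because the true means lie in $[0,1]$ almost surely. Hence

$$\|\hat f_{a,i}-f_{c(a),i}\|_{\mathcal D}\le\beta/\sqrt s+\omega.$$

By the triangle inequality, the error of $\widehat{\mathrm{dist}}$ is at most $3\omega+2\beta/\sqrt s$. ∎

### C.2 Proof of Lemma 3.4

The play counts follow from the definitions and a geometric sum. Assume that the pilot set is balanced and that Lemma 3.3 holds for every test.

a) Put $s^*=16\kappa_1^2mL/\xi^2\ge1$. Arms of the same cluster are always joined. If $s>s^*$, then $\xi>4\omega_s$, so arms of different clusters are not joined and the pilot stops.

If $2s^*\le m\sqrt{T/\underline n}$, the pilot therefore returns some $s\le2s^*$. If not, then $m\sqrt{nT}\le2s^*n$ for all $n\ge\underline n$. In both cases $\Gamma(n)\le\min\{2s^*n,m\sqrt{nT}\}=O(mL\,g(n))$.

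b) If singletons are returned without a test, then $m\sqrt{GT}=\Gamma(|\mathcal S|)$.

Otherwise $s<\infty$ and the pilot found $C$ components. No cluster is split between components, so the components are exactly the clusters. Any two distinct clusters thus have distance greater than $2\omega_s$. The threshold $\omega_s$ then recovers the clusters of $\mathcal S$ exactly, and $G\le C$. ∎

## D Proofs for Section 4

**Proof of Lemma 4.1.** The stopping rule enforces the budget. We analyze the run without that rule, which agrees with the actual run until the rule applies.

Write $V=V(\nu)$, take $\lambda^*$ from Lemma 2.6, and put $\Lambda=\|\lambda^*\|_1\le V/b\le T$. Let $X_t(\lambda)$ be the variable of Appendix B in period $t$, and let $Z_t$ be the current value of $Z$.

For the action taken in period $t$, let $\bar r_t,\bar v_t$ be its true means and $\tilde r_t,\tilde v_t$ its optimistic estimates. Let $w_t=\min\{1,2\beta\|x\|_{M^{-1}}\}$ be its width, with $w_t=0$ for the no-op.

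By Lemma 3.1, with high probability the estimates of all arms are optimistic, and

$$\tilde r_t\le\bar r_t+w_t,\qquad\bar v_t\le\tilde v_t+w_t\mathbf 1,\qquad\sum_tw_t\le2\beta\sqrt{2mLG\tau}\le\rho.$$

The last bound uses the Cauchy-Schwarz inequality. Next consider the martingale differences

$$r_t-\bar r_t,\qquad v_{t,i}-\bar v_{t,i},\qquad X_t(Z_t\theta_t)-H(\nu,Z_t\theta_t),\qquad X_t(\lambda^*)-H(\nu,\lambda^*).$$

By the Azuma-Hoeffding inequality, with high probability their sums over every interval are at most $\rho$ in absolute value. We work on these events.

*The phases.* Let $I$ be an initial segment of the phase with parameter $Z$, and put

$$Q_I=\max\Big\{0,\max_i\sum_{t\in I}(\tilde v_{t,i}-b)\Big\}.$$

Optimism gives $\tilde r_t-Z\theta_t^\top\tilde v_t\ge X_t(Z\theta_t)$. The definition of $V$ gives $H(\nu,Z\theta_t)+bZ\|\theta_t\|_1\ge V$. Summing and applying Lemma 3.2,

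$$\sum_{t\in I}\tilde r_t\ge|I|V-\rho+Z(Q_I-\rho).\tag{4}$$

In the other direction, $\tilde r_t-\lambda^{*\top}\tilde v_t\le X_t(\lambda^*)+(1+\Lambda)w_t$. Hence

$$\sum_{t\in I}\tilde r_t\le|I|V+2\rho+\Lambda(Q_I+\rho).$$

Together these give $(Z-\Lambda)Q_I\le(3+Z+\Lambda)\rho$. If $Z\ge2\Lambda+1$, then $Q_I\le4\rho$ and the phase never ends. So $Z\le4\Lambda+2$ throughout, and there are $O(L)$ phases. In every phase, $Q_I\le4\rho+1$.

*Lower bound on the reward.* Summing (4) and the bound on $Q_I$ over the phases gives, for every $t'\le\tau$,

$$\sum_{t\le t'}r_t\ge t'V-O((1+\Lambda)\rho),\qquad\sum_{t\le t'}v_{t,i}\le bt'+O(L\rho).$$

Suppose the stopping rule first applies after period $t'$. Then $bt'+O(L\rho)>b\tau-1$, so $\tau-t'=O(L\rho/b)$. Whether or not the rule applies, $\mathrm{REW}\ge\tau V-O((1+V/b)L\rho)$.

*Upper bound on the reward.* Sum $\bar r_t\le X_t(\lambda^*)+\lambda^{*\top}\bar v_t$ until the actual run stops. Its consumption is at most $b\tau$, so

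$$\mathrm{REW}\le\tau H(\nu,\lambda^*)+2\rho+\Lambda(b\tau+\rho)=\tau V+(2+\Lambda)\rho.\qquad∎$$

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

We have $g(n)\ge\min\{n,T\}$. So if $m>\sqrt T$ or $n>T/(28L)$, then $R(n)\ge T$ for a suitable constant, and the claim is trivial. In the remaining cases $\underline n\le28Ln\le T$, which justifies the assumption of Section 3.3.

The *set-up* consists of the pilot and the groupings in steps 1 and 2. If the horizon ends during the set-up, we let the set-up continue fictitiously for the analysis.

We work on the event that the list, the panels and the pools are balanced, and that Lemma 3.4 holds for all groupings. No event used in this proof depends on $n$.

Put $\Gamma^*=\Gamma(n_0)+\Gamma(n)$. The minimality of $n_0$ and (2) give $\Gamma(n_0)\le\Gamma(\underline n)+2m\sqrt{CT}$. Lemma 3.4 a), applied at $28Ln$, then gives

$$\Gamma^*=O\big(m\sqrt{CT}+mL^2g(n)\big).$$

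Since $\phi(n)/b=\mathrm{OPT}_n/B$, it suffices to prove

$$T\phi(n)-\mathrm{REW}\le O\big((1+\phi(n)/b)L^3\Gamma^*\big).\tag{5}$$

The set-up lasts $O(L\Gamma^*/b)$ periods. Each contributes at most $\phi(n)$ to the left side of (5), which is within the bound.

The whole list has value at least $\phi(n)$. Indeed, either it contains all the arms, or it is a balanced set of $16T$ arms and $n\le T$.

If $J\le1$, then $\bar K<32n_0$, so the list has $m\sqrt{GT}\le32\Gamma(n_0)$. Lemma 4.1 and Fact A.2 give (5). From now on, assume $J\ge2$.

Let $V_j=V(4^j\nu(\mathcal P_j))$ be the value of scout $j$'s instance, and put $U_j=b+V_j$. Balance and monotonicity give

$$\phi(\tfrac23n_j)\le V_j\le\phi(\tfrac43n_j)\le V(\nu(\mathcal S_j)).\tag{6}$$

In particular, $V_{j-1}\le\phi(n_j/3)\le V_j$. By Lemma 3.4 b), a scout has $m\sqrt{GT}\le\Gamma(n_0)$, and the worker at level $\ell$ has $m\sqrt{GT}\le8\Gamma(n_\ell)$. By (2), $\epsilon_{j-1}\le\epsilon_j/2$.

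**Lemma E.1 (The simulation is exact).** With high probability, every learner in every epoch fills its quota and satisfies the bound of Lemma 4.1 for its own instance.

*Proof.* At level $J$ only the worker runs, so let $\ell<J$. Condition on the history before a period.

The contexts are i.i.d., so the array shown to scout $j$ is i.i.d. and independent of $I_j$. Given this array, the scout hits with probability $4^{-j}$, whatever it proposes. Its hit is therefore independent of its array.

The blocks and $\mathcal S_\ell$ are pairwise disjoint. Hence the hits are mutually independent, and the event that a given learner is served is independent of the contexts shown to that learner.

Now sum over the possible times at which a learner is next served. Its next array has the i.i.d. law, conditionally on everything up to its previous service. Its executed proposals have the correct conditional means. If the epoch ends before its quota is filled, complete its run with fresh fictitious periods. The resulting run satisfies Assumptions 2.1 and 2.2, so Lemma 4.1 applies.

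While scout $j$ has quota left, it is served with conditional probability at least $4^{-j}(1-\sum_{i\ge1}4^{-i})=\frac234^{-j}$. By the Chernoff bound, it fails to fill its quota with probability at most $\exp(-\tau'/(12\cdot4^j))\le e^{-L}$. If all scouts fill their quotas, so does the worker, and no fictitious period is used. ∎

We work on this event as well. Fix an epoch of length $\tau$ at level $\ell$, and put

$$Y=b+(\text{reward of the epoch})/\tau.$$

**Lemma E.2 (One epoch).**

a) $Y\ge(1-\epsilon_\ell)U_\ell$. If $\ell=J$, then also $Y\ge(1-\epsilon_J)(b+\phi(n))$.

b) If $\ell<J$, then $|\hat U_j-U_j|\le\epsilon_jU_j$ for all $j\ge\ell$.

*Proof.* a) Let $V'\ge0$ be at most the value of every running learner. Scout $j$ has $m\sqrt{G\tau_j}\le2^{-j}\Gamma(n_0)$, and these terms sum to at most $\Gamma(n_\ell)$. By Lemma E.1 and Fact A.2, the epoch's reward is at least

$$\tau'V'-9\kappa_2(1+V'/b)L^2\Gamma(n_\ell).$$

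Since $\tau-\tau'\le16\Gamma(n_\ell)/b$, this is at least $\tau V'-(1+V'/b)R_\ell$. Equivalently, $Y\ge(1-\epsilon_\ell)(b+V')$. By (6) we may take $V'=V_\ell$. If $\ell=J$, we may also take $V'=\phi(n)$.

b) If scout $j$ is started, then $\tau_j\ge\tau'/(4\cdot4^j)\ge\tau/(8\cdot4^j)$. Therefore

$$m\sqrt{G/\tau_j}\le\sqrt8\,2^j\Gamma(n_0)/\tau\le\sqrt8\,\Gamma(n_j)/\tau,$$

and Lemma 4.1 gives the claim.

If it is not started, then $\tau<24L\,4^j$. So $\Gamma(n_j)\ge2^j\sqrt T\ge\tau/\sqrt{24L}$, which gives $\epsilon_j\ge1$. The claim then follows from $\hat U_j=b$. ∎

**Lemma E.3 (The level is right).** In every epoch after the first:

a) If $\ell\ge2$, then $U_{\ell-1}\le(1-\epsilon_\ell)U_\ell$.

b) For every $j>\ell$, $U_j-U_{j-1}\le30\epsilon_jU_j$.

*Proof.* Let $\epsilon$ be the value of $\epsilon_j$ when test (3) is applied to $j$.

If the test passes, then $\epsilon<1/3$, and Lemma E.2 b) gives

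$$(1-\epsilon)U_{j-1}\le(1-3\epsilon)(1+\epsilon)U_j\le(1-\epsilon)^2U_j.$$

Level $\ell$ passed the test in an earlier epoch, and $\epsilon_\ell$ has not increased since. This proves a).

If the test fails and $\epsilon<1/5$, then

$$(1+\epsilon)U_{j-1}\ge(1-3\epsilon)(1-\epsilon)U_j\ge(1+\epsilon)(1-5\epsilon)U_j.$$

So $U_j-U_{j-1}\le5\epsilon U_j$, which is trivial for $\epsilon\ge1/5$. Every $j>\ell$ failed the test in the previous epoch, whose length was at least $\tau/6$. This proves b). ∎

We now compare an epoch after the first with $\Phi=b+\phi(n)$. Let $j\in[J]$ be the least level with $n\le\frac23n_j$, or $j=J$ if there is none. Then $n_j\le\max\{4n_0,6n\}$, so $R_j=O(L^2\Gamma^*)$. We claim that

$$Y\ge(1-721\epsilon_j)\Phi.\tag{7}$$

Since $Y\ge0$, we may assume $721\epsilon_j\le1$.

Suppose first that $\ell>j$. Then $j<J$, so $U_j\ge\Phi$ by (6). Lemmas E.2 a) and E.3 a) give $Y\ge U_{\ell-1}\ge U_j\ge\Phi$.

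Suppose now that $\ell\le j$. Summing Lemma E.3 b) geometrically gives $U_j-U_\ell\le60\epsilon_jU_j$. Hence $Y\ge(1-61\epsilon_j)U_j$. There are three cases.

- If $n\le\frac23n_j$, then $U_j\ge\Phi$, and (7) follows.
- If $n>\frac23n_J$ and $\ell=J$, then (7) follows from the second statement of Lemma E.2 a).
- If $n>\frac23n_J$ and $\ell<J$, we use $n\le\bar K<8n_J$. Concavity of $\phi$, (6) and Lemma E.3 b) give
$$\phi(n)-\phi(\tfrac23n_J)\le22\big(\phi(\tfrac23n_J)-\phi(\tfrac13n_J)\big)\le22(U_J-U_{J-1})\le660\epsilon_JU_J.$$
So $\Phi\le(1+660\epsilon_J)U_J$, and (7) follows.

By (7), the epoch's reward is at least $\tau\phi(n)-721(1+\phi(n)/b)R_j$. There are $O(L)$ epochs, and the first has length at most $2$. Summing proves (5). ∎

### E.2 Proofs of Corollaries 5.2 and 5.3

Corollary 5.2 follows from Theorem 5.1, Fact A.2 and $\mathrm{OPT}_N\ge(N/K)\mathrm{OPT}$.

For Corollary 5.3, take $n=\min\{k/p_0,K\}$, so that $g(n)\le g(k)/p_0$. If $n=K$ we are done. Otherwise $k\mathbf 1\le n\boldsymbol p\le K\boldsymbol p\le K\mathbf 1$.

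Let $\lambda^*$ attain $V(k\mathbf 1)$, and put $u_c=\mu_c-W_c\lambda^*$. By Lemma 2.6, $\|u_c\|_1\le m(1+\mathrm{OPT}/B)$. When arms are added, the overall maximum rises by at most the sum of the rises of the per-cluster maxima. Therefore

$$\phi(K)-\phi(n)\le H(K\mathbf 1,\lambda^*)-H(k\mathbf 1,\lambda^*)\le\sum_c\big(h_K(u_c)-h_k(u_c)\big)\le Cm\Big(1+\frac{\mathrm{OPT}}B\Big)\Delta_K(k).$$

Finally, $h_k\uparrow h_\infty$ pointwise, and all these functions are $1$-Lipschitz for $\|\cdot\|_1$. The convergence is thus uniform on the unit ball. ∎

## F Proofs for Section 6

The upper bounds follow from Corollary 5.3 with $p_0=1/3$ and $\zeta=1/T$, together with $\mathrm{OPT}\le T$. For the lower bounds, we call the two clusters *good* and *bad*.

### F.1 Three Families of Instances

The first family gives the familiar gap to a static benchmark (compare [AG19]).

**Lemma F.1.** For every $\mathcal D$ and $K$, there is an instance with separation $1/4$ on which every algorithm has $\mathrm{OPT}_n-\mathbb E[\mathrm{REW}]=\Omega(\sqrt T)$ for all $3\le n\le K$.

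*Proof.* Toss one Bernoulli$(1/4)$ coin per period. A good arm has reward and consumption both equal to the coin. A bad arm has zero outcomes. Then $\mathrm{OPT}_n\ge B$.

With $X\sim\mathrm{Bin}(T,1/4)$ the sum of the coins, $\mathrm{REW}\le\min\{B,X\}$. The expected shortfall is at least $\mathbb E(B-X)^+=\frac12\mathbb E|X-\mathbb EX|=\Omega(\sqrt T)$. ∎

The other two families share their good cluster. Fix $u$ with $\|u\|_1\le1$ and an integer $K_1\ge1$. Let $|u|$ be the coordinatewise absolute value of $u$. Let $x^*$ maximize $u^\top x$ among $K_1$ independent contexts, and put $\gamma=\frac14-\frac18\mathbb E[|u|^\top x^*]\in[\frac18,\frac14]$. A good arm has

$$\text{mean reward }\ \tfrac12+\tfrac18|u|^\top x+\tfrac1{16}u^\top x,\qquad\text{deterministic consumption }\ \gamma+\tfrac18|u|^\top x.$$

Rewards are Bernoulli. All coefficients lie in $[0,1]$.

The *score* of an action is its mean reward minus its mean consumption. A good arm has score $\frac12-\gamma+\frac1{16}u^\top x\in[\frac3{16},\frac7{16}]$. The best of $k$ good arms has expected score

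$$z_k=\tfrac12-\gamma+\tfrac1{16}h_k(u).$$

Let $\mathrm{sc}_t$ be the score of the algorithm's action, set to zero after termination. Total consumption is at most $B+1$. Playing the best of $K_1$ good arms consumes exactly $b$ in expectation. Hence

$$\mathbb E[\mathrm{REW}]\le B+1+\mathbb E\sum_t\mathrm{sc}_t,\qquad TV(\nu)\ge B+Tz_{K_1}\quad\text{whenever }\nu_{\rm good}\ge K_1.\tag{8}$$

**Lemma F.2.** For every integer $1\le k\le K/4$,

$$\mathfrak R(\mathcal D,K,1/4)\ge\min\{k/64,\ T\Delta_K(k)/3168\}-1.$$

*Proof.* Let $u$ attain $\Delta_K(k)$. Choose a uniformly random set of $K_1=\lceil K/2\rceil$ good arms. Bad arms have zero outcomes, so the separation is at least $1/2$.

Let $\mathrm{sc}_t^*$ be the best score available in period $t$, and put $\mathcal R=\mathbb E\sum_t(\mathrm{sc}^*_t-\mathrm{sc}_t)$. Every summand is nonnegative. By (8), the average regret is at least $\mathcal R-1$.

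Let $N$ be the number of distinct arms played. Each of the first $k$ new arms is bad with conditional probability at least $(\lfloor K/2\rfloor-k+1)/K\ge1/4$. Playing a bad arm loses at least $1/8$. Hence

$$\mathbb E\min\{N,k\}\le32\mathcal R.$$

Suppose $\mathcal R\le k/64$. Then $\Pr[N<k]\ge1/2$. The map $k\mapsto h_k(u)$ is concave, by the argument of Lemma 2.6 b). Since $(K_1-k)/(K-k)\ge1/3$, we get $z_{K_1}-z_k\ge\Delta_K(k)/48$.

Consider a period before which fewer than $k$ distinct arms have been played. Given the past and the labels, the best score among those arms and the no-op has mean at most $z_k$, while $\mathrm{sc}_t^*$ has mean $z_{K_1}$. Playing a new arm gains at most $1$, and this happens in $\min\{N,k\}$ such periods. Therefore

$$\mathcal R\ge\frac T2\cdot\frac{\Delta_K(k)}{48}-32\mathcal R.\qquad∎$$

**Lemma F.3.** Let $\|u\|_1\le1$ and $y=h_\infty(u)-u^\top x\in[0,1]$. Let $0<\epsilon\le1/8$, $0\le\alpha\le1/16$ and $q=\Pr[y<\epsilon]$. Suppose that

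$$22\,qT\epsilon(\epsilon+\alpha^2)\le1.\tag{9}$$

Then, for $3\le n\le K$, every algorithm has an instance with separation at least $\alpha\|y\|_{\mathcal D}$ on which

$$\mathrm{OPT}_n-\mathbb E[\mathrm{REW}]\ge\frac{\epsilon T}{32}-T\big(h_\infty(u)-h_{\lfloor n/3\rfloor}(u)\big)-2Te^{-K/18}-1.$$

*Proof.* Take $K_1=\lfloor n/3\rfloor$. A bad arm has the consumption of a good arm, and its mean reward is lower by $\epsilon+\alpha y$. Its coefficients lie in $[0,1]$, all mean rewards lie in $[1/4,3/4]$, and the separation is as stated.

Label the arms by independent fair coins. The *loss* of period $t$ is $z_\infty-\mathrm{sc}_t\in[0,1]$. It equals $y/16$ for a good arm and is at least $y/16+\epsilon$ for a bad arm. It is at least $3/16$ when no arm is played. Let $\mathcal L$ be the expected total loss, and suppose for contradiction that $\mathcal L<\epsilon T/32$.

Let $y_t$ be the value of $y$ for the arm played, with $y_t=0$ if there is none. Then $\mathbb E\sum_ty_t\le16\mathcal L\le\epsilon T/2$.

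The labels remain independent under the posterior. Let $\eta_t(a)$ be the posterior probability, before period $t$, that $a$ is bad. It is a martingale started at $1/2$, and it moves only when $a$ is played. With $\bar r$ the posterior mean of the Bernoulli reward, Bayes' rule shows that the move has conditional variance

$$\frac{\eta_t(a)^2(1-\eta_t(a))^2(\epsilon+\alpha y_t)^2}{\bar r(1-\bar r)}\le\frac{(\epsilon+\alpha y_t)^2}3\le\frac23(\epsilon^2+\alpha^2y_t).$$

Hence $\mathbb E\sum_a(\eta_t(a)-\frac12)^2\le\frac23T\epsilon(\epsilon+\alpha^2)$ for every $t$.

Call $a$ *trusted* if $\eta_t(a)<1/4$. The expected number of trusted arms is at most $11T\epsilon(\epsilon+\alpha^2)$. The new contexts are independent of the trusted set. So by (9), with probability at least $1/2$, no trusted arm has $y<\epsilon$ in period $t$.

On that event, every action has conditional expected loss at least $\epsilon/16$. This gives $\mathcal L\ge\epsilon T/32$, a contradiction.

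By Hoeffding's inequality, the labels violate $p_{\min}\ge1/3$ with probability at most $2e^{-K/18}$. Some admissible labelling therefore has expected loss at least $\epsilon T/32-2Te^{-K/18}$. Now apply (8). ∎

### F.2 Proof of Theorem 6.1

Lemma F.1 supplies the term $\sqrt T$ in each part. It also absorbs additive constants, since $\max\{\Omega(\sqrt T),A-O(1)\}=\Omega(\sqrt T+A)$.

**Part a).** Here $g(k)\le16k$, so $\Psi_K\le16K$. We may assume $\Psi_K\ge64$. Take $k=\lfloor\Psi_K/64\rfloor\le K/4$. Then $T\Delta_K(k)\ge\Psi_K-16k\ge\frac34\Psi_K$, and Lemma F.2 gives $\Omega(\Psi_K)-1$.

**Part b).** Write $\Psi=\Psi_\infty\le2T$. We may assume $\Psi\ge2\sqrt T$. Let $k\ge1$ be the largest integer with $g(k)\le\Psi/2$. Then $g(2k)>\Psi/2$, and we have

$$\Delta_\infty(k)\ge\frac\Psi{2T},\qquad\xi^2\Psi<4k,\qquad\Psi^2<8kT.$$

Let $u$ attain $\Delta_\infty(k)$. The first context coordinate is constant, so we may take $u_1=0$ and $\|u\|_1=1$. Then $\|y\|_{\mathcal D}\ge\sigma$. Set

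$$\alpha=\frac\xi\sigma,\qquad\epsilon=\frac{\sigma^2\Psi}{100\,T\log T}\le\min\Big\{\frac18,\frac\Psi{4T}\Big\}.$$

For independent copies $y_1,\dots,y_k$ of $y$, we have $\Delta_\infty(k)=\mathbb E\min_{i\le k}y_i\le\epsilon+e^{-kq}$. So $e^{-kq}\ge\Psi/(4T)\ge1/T$, which gives $q\le(\log T)/k$.

The left side of (9) is then at most $176/10^4+88/100<1$. Apply Lemma F.3 with $n=K$ and let $K\to\infty$. This yields

$$\sup_K\mathfrak R(\mathcal D,K,\xi)\ge\frac{\sigma^2\Psi}{3200\log T}-1.$$

**Part c).** It suffices to prove the last statement, and then take $n=\min\{K,T\}$. If $n<18\log T$, then $g(n)=\tilde O(\sqrt T)$ and Lemma F.1 suffices.

Otherwise let $x=(1,x_2)$, where $x_2$ is Bernoulli with mean $q=4(\log T)/n\le2/9$. Take

$$u=(0,1),\qquad\alpha=2\xi,\qquad\epsilon=\frac{g(n)}{1000\,T\log T}.$$

Then $\|y\|_{\mathcal D}\ge1/2$ and $\Pr[y<\epsilon]=q$. The left side of (9) is at most $88/10^6+352/1000<1$. Since $\lfloor n/3\rfloor\ge n/4$, we also have

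$$h_\infty(u)-h_{\lfloor n/3\rfloor}(u)=(1-q)^{\lfloor n/3\rfloor}\le1/T,\qquad e^{-K/18}\le1/T.$$

Lemma F.3 gives a shortfall of at least $g(n)/(32000\log T)-4$. ∎

### F.3 Proof of Corollary 6.2

Put $r=m-1$. For $\|u\|_1\le1$, the maximum of $u^\top x$ over the support is attained at a vertex. The expected $\ell_\infty$ distance from that vertex to the nearest of $k$ contexts is

$$\int_0^1(1-z^r)^k\,dz\le\int_0^\infty e^{-kz^r}dz\le k^{-1/r}.$$

Hence $\Delta_\infty(k)\le k^{-1/r}$.

For $u=(0,1,\dots,1)/r$, we have $\Pr[y<z]\le(rz)^r$. Taking $z=(2k)^{-1/r}/r$ and applying a union bound gives $\Delta_\infty(k)\ge z/2$.

So $\Delta_\infty(k)=\Theta(k^{-1/r})$ for fixed $m$. Minimizing $\sqrt{kT}+Tk^{-1/r}$ over $k$ gives order $T^{m/(m+1)}$. Minimizing $k/\xi^2+Tk^{-1/r}$ gives order $\xi^{-2/m}T^{(m-1)/m}$ when $\xi^2T\ge1$. When $\xi^2T<1$, the first rate is the smaller one. Both rates are at least $\sqrt T$, so Theorem 6.1 b) completes the proof. ∎
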